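# Relaxing Datalog Rule Selection Makes It Harder

Claude

*Autonomous unpublished manuscript*

## Abstract

Difflog synthesizes Datalog programs by replacing the choice of a subset of $k$ candidate rules with the minimization of a loss over $k$ rule weights. A relaxation is meant to be easier than the problem it replaces. We ask whether this one is, and find that in the worst case it is harder.

For a fixed set of three rules, with only eight programs to choose from, minimizing the loss is NP-hard. For a fixed set of four, even finding a local minimum is PLS-hard. We give exact and approximate algorithms for linear and nonlinear recursion, with matching lower bounds under the Exponential Time Hypothesis. With unboundedly many rules, the relaxation is complete for the existential theory of the reals. Finally, among all continuous monotone semirings on $[0,1]$, only $(\max,\min)$ avoids hardness with three rules.

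## 1 Introduction

In *rule selection*, we are given a database, some labelled output tuples, and $k$ candidate Datalog rules. The task is to find a subset of the rules that agrees with the labels. Si et al. [2019] proved this NP-hard and proposed a relaxation, Difflog. Each rule receives a weight in $[0,1]$, the program is evaluated in the Viterbi semiring, and the weights are fitted by least squares. They chose this semiring in part because it makes evaluation tractable.

We study the cost of the fitting itself. The minimum loss is zero exactly when rule selection has a solution, so the relaxation is at least as hard as the original problem. One might expect it to be no harder. But when the labels are noisy, which is one of the motivations for Difflog, the optimum need not be a vertex of the cube. The best subset of rules can still be found with $2^k$ evaluations. Can the best weights?

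They cannot, under standard assumptions. A derivation tree may use a rule many times, and the best tree for a tuple depends on the ratios between the logarithms of the weights. The database can therefore extract many bits from a pair of weights, while a pair of discrete choices holds only two. How many bits it extracts depends on the kind of recursion and on the accuracy required. Table 1 gives the answer in each case.

| Rules | Rule selection | Difflog, factor $1+\varepsilon$ | Difflog, exact |
|---|---|---|---|
| Linear | $2^{\Theta(k)}$ | $k^{\Theta(k)}$ | $N^{\Theta(k)}$ |
| Arbitrary | $2^{\Theta(k)}$ | $N^{\Theta(k)}$ | NP-hard for $k=3$ |

*Table 1: Running time for $k$ rules and grounded size $N$, for fixed $\varepsilon$ and up to factors polynomial in $N$. Lower bounds on running time assume the Exponential Time Hypothesis (ETH).*

These are worst-case results. They do not conflict with the good performance that Si et al. report on their benchmarks.

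**Contributions.** We prove the following.

1. Global minimization is NP-hard for three fixed rules, and local minimization is PLS-hard for four. Two labels suffice in both cases.
2. The upper and lower bounds of Table 1 hold. In particular, every fixed rule set has a fully polynomial approximation scheme, but approximation is W[P]-complete with parameter $k$.
3. For unbounded $k$, the relaxation is $\exists\mathbb R$-complete, while the discrete problem is in NP.
4. Among continuous monotone semirings on $[0,1]$, the semiring $(\max,\min)$ admits exact fitting in time $2^kN^{O(1)}$. Every other one is NP-hard to fit with three rules.

## 2 Related Work

**Rule selection and weight learning.** Kolaitis et al. [2019] study error-minimizing selection of nonrecursive rules, and prove NP-completeness and bounds on approximation. Cohen and Smith [2010] prove that Viterbi training of probabilistic grammars is NP-hard, even approximately. In these reductions, as in that of Si et al., the number of rules grows with the instance. We know of no earlier bounds that separate the Difflog relaxation from rule selection.

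**Parametric inference.** Our exact algorithm counts optimal derivations through lattice points of Newton polytopes and their Minkowski sums. This idea comes from work on graphical models [Pachter and Sturmfels, 2004; Elizalde and Woods, 2007]. It needs small degree, since small monotone circuits can have Newton polygons with exponentially many vertices [Hrubeš and Yehudayoff, 2021].

**ReLU networks.** Verifying a deep network is NP-hard even with one input [Bournez et al., 2026; Froese et al., 2026]. Froese et al. also prove W-hardness in the input dimension. Training networks is $\exists\mathbb R$-complete [Abrahamsen et al., 2021]. We borrow two tools from this area: iterated tent maps [Telgarsky, 2016], and the representation of a network as a difference of tropical polynomials [Zhang et al., 2018]. Our NP-hardness proof is a short application of them, with rule weights in the role of network inputs.

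**Local search.** Our PLS reduction draws a search problem in the plane, following Hubáček and Yogev [2017] and Hollender and Zampetakis [2023]. Those papers may use any efficiently computable objective of the required regularity. We must realize the objective as a Difflog loss without creating other local minima.

**Fuzzy semantics.** Lanzinger et al. [2024] study Datalog reasoning over arbitrary t-norms, and van Krieken et al. [2022] compare t-norms by their gradients. We classify them by the complexity of fitting weights.

## 3 The Weight Fitting Problem

### 3.1 Overview of Difflog

An instance consists of a set $R$ of $k$ rules, input tuples $I$, and sets $O_+$ and $O_-$ of desirable and undesirable output tuples. We take it to be *grounded*: all instantiations of rules whose input literals hold in $I$ are listed as clauses. Let $N\ge4$ bound the size of this description, including rules and labels. For rules with boundedly many variables, grounding takes polynomial time. We call $R$ *linear* if each rule body has at most one output literal.

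Given $w\in[0,1]^k$, the value of a derivation tree is the product of the weights of its clauses. The value $v_t(w)$ of a tuple is the largest value of a tree for $t$, or $0$ if there is none. The loss is
$$L(w)=\sum_{t\in O_+}(1-v_t(w))^2+\sum_{t\in O_-}v_t(w)^2 .$$

It suffices to consider *reduced* trees, in which no tuple repeats along a branch. Hence $L$ is continuous on the closed cube and attains a minimum $L^*$.

**Problem 1 (Weight Fitting).** *Given an instance and a rational $\theta$, determine whether $L^*$ is below, equal to, or above $\theta$. In the approximate version, find $w$ with $L(w)\le(1+\varepsilon)L^*$.*

For positive weights we often use the *costs* $x_r=-\ln w_r$ and $f_t(x)=-\ln v_t(w)$. For derivable $t$, the function $f_t$ is a minimum of linear forms, so $f_t(sx)=sf_t(x)$ for $s>0$.

As an example, consider three tuples with costs
$$9x_1+x_2,\qquad 4x_1+4x_2,\qquad x_1+9x_2. \tag{1}$$
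No subset of rules distinguishes them. Yet each is the unique cheapest at one of the points $(1,3)$, $(2,2)$, $(3,1)$. Thus two weights can express a choice that rule selection cannot see.

### 3.2 Fitting as Comparison of Circuits

Most of our hard instances have one desirable tuple $p$ and one undesirable tuple $q$, both derivable. Put $\rho=\sup_{x>0}f_q(x)/f_p(x)$. All numbered results are proved in the Appendix.

**Lemma 2.** *For such an instance, $L^*<1/2$ if and only if $\rho>1$. Moreover, $L^*\le2/\rho$.*

We use two families of rule sets, each with $n+1$ rules. The set $R_n$ consists of
$$r_0:\ T(a)\leftarrow \mathsf{sum}(a,b,c),T(b),T(c),\qquad r_i:\ T(a)\leftarrow\mathsf{leaf}_i(a),$$
for $1\le i\le n$. The linear set $R_n^{\rm lin}$ consists of
$$r_0:\ T(a)\leftarrow\mathsf{start}(a),\qquad r_i:\ T(b)\leftarrow \mathsf{edge}_i(a,b),T(a).$$

A *tropical circuit* has inputs $X_1,\dots,X_n$ and binary gates $+$ and $\min$. A *signed circuit* may also use subtraction and integer constants written in binary. It can therefore compute $\max$.

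**Lemma 3.** *The following constructions take polynomial time.*

*(a) From tropical circuits $F_p,F_q$, a database for $R_n$ with $f_t(x)=F_t(X)-x_0$ for $t=p,q$, where $X_i=x_i+x_0$.*

*(b) From tropical formulas $F_p,F_q$, a database for $R_n^{\rm lin}$ with $f_t(x)=F_t(x_1,\dots,x_n)+x_0$.*

*(c) From a signed circuit $h$, tropical circuits with $F_q(X)-F_p(X)=B\,h(X/B)$ whenever $B=X_1+\dots+X_n>0$.*

## 4 Hardness with a Fixed Set of Rules

In this section only the database varies, so rule selection takes polynomial time.

**Theorem 4.** *Fix the three rules $R_2$, and allow one label of each sign.*

*(a) Deciding whether $L^*<1/2$ is NP-complete.*

*(b) There are instances of size $n^{O(1)}$ for which rule selection has a solution, but $\{w:L(w)<1/2\}$ has at least $2^n$ connected components that contain a local minimum and no zero of $L$.*

Part (a) needs three rules. With two, the only nontrivial case has one rule without output literals and one with $d\ge1$ of them. A tree using the second rule $j$ times uses the first $1+(d-1)j$ times. The smallest tree is then best for all weights, and Lemma 2 reduces the question to comparing two integers.

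The optimizer of Si et al. combines gradient-based steps with annealing, so it is also natural to ask about local optimality.

**Theorem 5.** *Fix the four rules $R_3$, and allow one label of each sign. It is PLS-hard to find a point within $2^{-b}$ of a local minimum of $L$ on $[0,1]^4$, where $b$ is given in unary.*

Both theorems rely on exponentially small differences in the loss. For global minimization this is unavoidable, as we show next.

## 5 Scaling with the Number of Rules

### 5.1 Algorithms

**Theorem 6.** *Let $0<\varepsilon\le1$.*

*(a) Weights with $L(w)\le(1+\varepsilon)L^*$ can be found in time $(N/\varepsilon)^{O(k)}$.*

*(b) For linear rules they can be found in time $(\varepsilon^{-1}\log N)^{O(k)}N^{O(1)}$. For fixed $\varepsilon$ this is at most $k^{O(k)}N^{O(1)}$.*

*(c) For linear rules, $L^*$ can be compared with a $b$-bit rational in time $N^{O(k)}b^{O(1)}$.*

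The approximation algorithms search a geometric grid for each $1-w_r$. The number of grid points per rule is logarithmic in the size of the largest reduced tree. This accounts for the difference between (a) and (b).

### 5.2 Matching Lower Bounds

Fix $0<\eta<1/2$. The *gap problem* asks us to distinguish $L^*\le\eta$ from $L^*\ge1/2$. Since $\eta$ is arbitrary, its hardness rules out approximation within every constant factor.

**Theorem 7.** *Take $k$ as the parameter, and let $\phi$ be any computable function. The following hold even with one label of each sign.*

*(a) The gap problem is W[P]-complete. Under ETH it has no $\phi(k)N^{o(k)}$ algorithm.*

*(b) Under ETH, the gap problem for linear rules has no $k^{o(k)}N^{O(1)}$ algorithm.*

*(c) For linear rules, deciding whether $L^*<1/2$ is W[2]-hard. Under ETH it has no $\phi(k)N^{o(k)}$ algorithm.*

The proof extends example (1), so that each pair of weights selects one of many values. The desirable tuple checks the selection. The undesirable tuple detects any attempt to use two values at once, much like the error relation in the reduction of Si et al.

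That reduction uses $2n+3$ rules for a formula with $n$ variables. It therefore supplies the $2^{\Omega(k)}$ lower bound for rule selection, which completes Table 1.

### 5.3 Unboundedly Many Rules

On grounded instances, rule selection is in NP, even when a given number of errors is allowed. Its relaxation is not, unless $\mathrm{NP}=\exists\mathbb R$.

**Theorem 8.** *Deciding whether $L^*\le\theta$ is $\exists\mathbb R$-complete. Hardness holds for linear rules, even if each labelled tuple has just one derivation tree, with at most five clauses.*

## 6 Changing the Semiring

Could another semiring avoid these costs? Call a commutative semiring $([0,1],\oplus,\otimes,0,1)$ *admissible* if both operations are continuous and nondecreasing.

Its addition must be $\max$. Indeed, if $a\le b$, then $a=b\otimes c$ for some $c$ by continuity. Since $c\oplus1\ge0\oplus1=1$, we get $a\oplus b=b\otimes(c\oplus1)=b$. Its multiplication is a continuous t-norm. We define $v_t$ and $L$ as before, with $\otimes$ in place of the product.

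**Theorem 9.** *Fix an admissible semiring.*

*(a) If $\otimes=\min$, optimal weights can be computed exactly in time $2^kN^{O(1)}$.*

*(b) Otherwise, there are rational constants $\theta'<\theta$ with the following properties. Deciding whether $L^*<\theta$ is NP-hard for the three rules $R_2$. Distinguishing $L^*\le\theta'$ from $L^*\ge\theta$ is W[P]-hard with parameter $k$, and under ETH has no $\phi(k)N^{o(k)}$ algorithm.*

Part (b) makes no computability assumption on $\otimes$.

## 7 Conclusion

Fitting Difflog weights is harder than selecting rules, and Table 1 says by how much. The cause is that the value of a derivation records how often each rule is used. The only admissible semiring that forgets these counts is also the only one that keeps the cost of the discrete problem. We leave open whether local minima can be found efficiently with three rules.

## A Proof of Lemmas 2 and 3

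**Proof of Lemma 2.** If $\rho\le1$, then $v_q\ge v_p$ on the whole cube, by continuity. Hence $L\ge(1-v_p)^2+v_p^2\ge1/2$.

Now let $K=f_q(x)/f_p(x)$ for some $x>0$. If $K>1$, scale $x$ so that $f_p<\ln2<f_q$. Both terms of the loss are then below $1/4$. For any $K$, scaling to $f_p=K^{-1/2}$ gives $L\le1/K+e^{-2\sqrt K}\le2/K$. ∎

**Proof of Lemma 3.** (a) Use one constant for each gate $G$.

- If $G$ is the input $X_i$, add $\mathsf{leaf}_i(G)$.
- If $G=H+H'$, add $\mathsf{sum}(G,H,H')$.
- If $G=\min(H,H')$, copy every fact whose first component is $H$ or $H'$, replacing that component by $G$.

There are at most quadratically many facts. Induction gives $f_{T(G)}(x)+x_0=G(X)$. At a sum gate, this follows from $f_{T(G)}=x_0+f_{T(H)}+f_{T(H')}$.

(b) Build a directed series-parallel graph for each formula. An occurrence of $X_i$ becomes an $\mathsf{edge}_i$ fact, a sum becomes series composition, and a minimum becomes parallel composition. Put the source in $\mathsf{start}$ and label the tuple at the sink.

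(c) Build the integer constants from $1$ by addition and subtraction, then replace $1$ by $B$. By homogeneity, the resulting circuit computes $B\,h(X/B)$. Represent each gate as a difference $G^+-G^-$ of tropical gates, starting from $X_i=(X_i+X_i)-X_i$. Sums and differences are immediate, and
$$\min(G^+-G^-,H^+-H^-)=\min(G^++H^-,H^++G^-)-(G^-+H^-).\qquad∎$$

We record one fact for later use. A tropical circuit $F$ with $s$ gates is a minimum of linear forms whose coefficients are nonnegative integers with sum between $1$ and $2^s$. So $F$ is $2^s$-Lipschitz in the maximum norm, and $\min_iX_i\le F(X)\le2^s\max_iX_i$ for $X\ge0$.

## B Proof of Theorems 4 and 5

**Proof of Theorem 4.** (a) Take a 3-CNF formula with $n$ variables. Define
$$y_1=X_1/B,\qquad y_{i+1}=2\min(y_i,1-y_i).$$
Give variable $i$ the value $2y_i-1$ and its negation the value $1-2y_i$. Let $h$ be the minimum, over the clauses, of the largest literal value in the clause.

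If $h>0$, the signs of the $2y_i-1$ give a satisfying assignment, with zeros resolved arbitrarily. Conversely, each point of $(0,1)$ has a preimage under the tent map in both $(0,\frac12)$ and $(\frac12,1)$. Working backwards from $y_n$, every pattern of nonzero signs arises from some $y_1\in(0,1)$. Every such $y_1$ is attained by positive costs.

By Lemma 3(a,c), we obtain an instance with $f_q-f_p=Bh$. By Lemma 2, $L^*<1/2$ exactly when the formula is satisfiable.

For membership in NP, instances in which $p$ or $q$ is underivable are trivial. Otherwise, $\rho>1$ means that the rule counts $l$ of some reduced tree for $p$ make the following system feasible: $x\ge0$, and $\langle l'-l,x\rangle\ge1$ for the counts $l'$ of every reduced tree for $q$. The counts are at most $2^N$ (Appendix C). A feasible system therefore has a rational solution of polynomial length. We guess it and evaluate $f_p$ and $f_q$.

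(b) Take $h=2y_{n+2}-1$. It is positive on $2^n$ disjoint open intervals of $y_1$, all above $2^{-n-2}$, and vanishes at their endpoints. Apply Lemma 3(c) and add $B$ to both circuits. Let $s$ be the resulting size of $F_p$, and replace $F_p$ by $\min(F_p,2^{s+n+2}X_1)$. This changes nothing where $y_1\ge2^{-n-2}$. The subset $\{r_0,r_1\}$ now derives $p$ and not $q$.

For each of the intervals $J$, let $\Omega_J$ be the set of positive $w\ne\mathbf1$ with $y_1\in J$ and $L(w)<1/2$. It is open in the cube, and nonempty by scaling. It contains no zero of $L$, because $v_q>0$ there.

Every limit point of $\Omega_J$ outside $\Omega_J$ has loss at least $1/2$:

- If it has a zero weight, then $v_p=0$, since $v_p\le w_0w_1w_2$ on $\Omega_J$.
- If it is $\mathbf1$, then $L=1$.
- If $y_1$ is an endpoint of $J$, then $v_p=v_q$.

In the remaining case the claim holds by the definition of $\Omega_J$. So $\Omega_J$ is a union of components of $\{L<1/2\}$. The minimum of $L$ over its closure lies in $\Omega_J$ and is a local minimum. ∎

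**Proof of Theorem 5.** We reduce from ITER, which is PLS-complete [Morioka, 2001]. Its input is a Boolean circuit $C$ mapping $\{0,\dots,2^n-1\}$ to itself, with $C(0)>0$. A solution is a number $a$ with $C(a)<a$, or with $C(a)>a$ and $C(C(a))=C(a)$.

Call an integer $a\ge0$ *active* if $a<2^n$ and $C(a)>a$. If $a$ is active and $C(a)$ is not, then $a$ or $C(a)$ is a solution. In that case we call the point $(C(a),a)$ a *dead end*.

*Step 1: a function on a triangle.* Put $W=2^{n+1}$, $\sigma(z)=z_1+z_2$, and $\Delta=\{z\in\mathbb R^2_{\ge0}:\sigma(z)\le W\}$. Let $U\subset\Delta$ be the union, over active $a$, of the column $\{a\}\times[0,a]$ and the row $[a,C(a)]\times\{a\}$. Let $d(z)$ be the $\ell_1$-distance from $z$ to $U$, and set
$$h(z)=W+1+\max\bigl(-\sigma(z),\ \sigma(z)-8Wd(z)\bigr).$$
Then $1\le h\le3W$. We claim:

> (∗) If $z\in\Delta$ is not a dead end, then for all small $\delta>0$ there is $z'\in\Delta$ with $\|z'-z\|_1=\delta$ and $h(z')\ge h(z)+\delta$.

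Suppose first that $z\notin U$. Then $z\ne0$, since $0$ is active. If the first term attains the maximum, move toward the origin. Otherwise, move toward a nearest point of $U$.

On $U$ we have $h=W+1+\sigma$, so it suffices to move up or right within $U$. The top of column $a$ is the left end of row $a$. The right end of row $a$ is either a dead end or lies strictly below the top of column $C(a)$. This proves (∗).

*Step 2: a signed circuit for $h$.* Write $y^+=\max(y,0)$. For $y\in[0,W]$, the assignments $y\leftarrow\min(y,2^j-y)$, for $j=n+1,\dots,0$, compute the distance $e(y)$ to the nearest integer. If $e(y)\le1/4$, the bits of that integer are computed by
$$\beta_j=\min\bigl(1,(4(y-2^j)+2)^+\bigr),\qquad y\leftarrow y-2^j\beta_j\qquad(j=n+1,\dots,0).$$
Boolean gates are simulated by $\min$ and $1-(\cdot)$. We thus obtain signed circuits $A,A',\iota$ that are correct in the following sense whenever $e(y)\le1/4$:

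- $A(y)$ is the nearest integer $a$;
- $\iota(y)$ is $0$ if $a$ is active and $1$ otherwise;
- $A'(y)=C(a)$ if $a$ is active.

Define
$$d_1=e(z_1)+(z_2-A(z_1))^++\iota(z_1)^+,$$
$$d_2=e(z_2)+(A(z_2)-z_1)^++(z_1-A'(z_2))^++\iota(z_2)^+.$$
If $d_1<1/4$, then $e(z_1)<1/4$ and the circuits are correct, so $d_1$ is the distance to an active column. Conversely, if an active column is at distance below $1/4$, then $d_1$ equals that distance. The same holds for $d_2$ and rows.

Hence $\min(d_1,d_2,\frac14)=\min(d,\frac14)$. Since $\sigma-2W\le-\sigma$ on $\Delta$, replacing $d$ by $\min(d_1,d_2)$ leaves $h$ unchanged. This gives a signed circuit of polynomial size.

*Step 3: the instance.* Put $z=W(X_1,X_2)/B$, where $B=X_1+X_2+X_3$. Lemma 3(c) gives circuits with $F_q-F_p=Bh(z)$, each with at most $s$ gates. Add $\Lambda B$ to both, where $\Lambda=7W2^s$, and apply Lemma 3(a). For $x\ge0$ with $x\ne0$,
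$$\Lambda B\le f_p\le2\Lambda B,\qquad K(x):=\frac{f_q}{f_p}=1+\frac{Bh(z)}{f_p}\in(1,2].$$
At such points $0<v_q<v_p<1$, so $L<1$. These points are dense in the cube.

Every tree for $p$ or $q$ uses all four rules. So $L=1$ if some weight is zero, and also at $w=\mathbf1$. Every local minimum therefore has a finite, nonzero cost vector $x$.

*Step 4: local minima give dead ends.* Suppose that $z(x)$ is not a dead end, and take $z'$ from (∗). Let $X'\ge0$ correspond to $z'$, with the same $B$. Then $\|X'-X\|_\infty\le B\delta$. Set
$$x_0'=\min(x_0,X_1',X_2',X_3'),\qquad x_i'=X_i'-x_0'.$$
Then $x'\ge0$. Since $x_0\le X_i$ for all $i$, we also have $|x'_0-x_0|\le B\delta$. Consequently
$$f_p(x')\le f_p(x)+(2^s+1)B\delta\le f_p(x)\Bigl(1+\frac{2\delta}{7W}\Bigr),\qquad h(z')\ge h(z)\Bigl(1+\frac{\delta}{3W}\Bigr).$$
It follows that $K(x')>K(x)$. Scale $x'$ by $f_p(x)/f_p(x')$. The resulting point has the same $v_p$ as $x$ and a smaller $v_q$, and it tends to $x$ as $\delta\to0$. So $x$ is not a local minimum.

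*Step 5: precision.* At a local minimum, the derivative of $L$ along the ray through $x$ vanishes. With $v=v_p$, this gives $1-v=Kv^{2K-1}$. Hence $v^3\le1-v\le2v$, and $1/3\le v\le0.7$. It follows that $1/(6\Lambda)\le B\le1$, and all weights are at least $1/e$.

Knowing $w$ to within a small constant multiple of $1/(W\Lambda)$ therefore determines $z$ to within $1/4$. Rounding gives the dead end, and the required precision has polynomially many bits. ∎

## C Proof of Theorems 6, 7 and 8

Reduced trees have height at most $N$, so $N$ rounds of naive evaluation compute all values. Let $D$ bound the number of clauses in a reduced tree. For linear rules we take $D=N$.

In general we take $D=2^N$. To justify this, let $d_t$ be the largest number of output antecedents in a clause with conclusion $t$. Induction on the set of tuples allowed in the tree bounds its size by $\prod_t(1+d_t)\le2^N$.

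**Proof of Theorem 6.** (a, b) First try all $2^k$ subsets, and stop if one is a solution. Otherwise we claim that $L^*\ge1/(4D^2)$.

Given $w$, the subset $\{r:w_r\ge1-\frac1{2D}\}$ violates some label. If it misses a desirable tuple, that tuple has $1-v_t\ge\frac1{2D}$. If it derives an undesirable tuple, that tuple has $v_t\ge(1-\frac1{2D})^D\ge\frac12$. This proves the claim.

Put $\delta=1/\lceil10/\varepsilon\rceil$ and $\xi=\delta/(2ND^2)$. Consider the grid $1,(1+\delta)^{-1},(1+\delta)^{-2},\dots$, ending at its first member that is at most $\xi$. It has $(\varepsilon^{-1}\log D)^{O(1)}$ points.

Let $w$ be optimal. Round each $u_r=1-w_r$ up to a grid point $u'_r$, and put $w'=\mathbf1-u'$. Then
$$u_r\le u_r'\le\min(1,(1+\delta)u_r)+\xi.$$
No undesirable tuple gains value. For a derivable desirable tuple $t$, let $l$ be the rule counts of a best reduced tree at $w$. The function $s\mapsto\prod_r\max(0,1-su_r)^{l_r}$ equals $1$ at $s=0$. It is convex, being a product of nonnegative, nonincreasing convex functions. Therefore
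$$1-v_t(w')\le(1+\delta)(1-v_t(w))+D\xi.$$
The triangle inequality now gives
$$\sqrt{L(w')}\le(1+\delta)\sqrt{L^*}+\sqrt N D\xi\le(1+2\delta)\sqrt{L^*}.$$

Evaluate every grid vector, rounding the value of each clause down to $b$ binary places. Induction along a best reduced tree shows that each $v_t$ is underestimated by at most $D2^{-b}$. So $b=O(N+\log(1/\varepsilon))$ gives each loss to within $\delta L^*$. The vector with the least computed loss has true loss at most $((1+2\delta)^2+2\delta)L^*\le(1+\varepsilon)L^*$.

The two values of $D$ give the stated running times. Finally, $(\log N)^k\le k^{2k}+O(N)$, as one sees by comparing $\log N$ with $k^2$.

(c) Unroll $N$ rounds of evaluation into a circuit with $s=N^{O(1)}$ gates, omitting those that are identically zero. Each gate is a weight, a weight times an earlier gate, or a maximum of two earlier gates. Thus each gate is the maximum of a set of monomials of degree at most $N$.

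Process the gates in order, maintaining a list of *states*. A state assigns to each processed gate one of its monomials. It also has a nonempty open cone of positive cost vectors on which all its assignments are correct. At a maximum of two different monomials, split the cone along the hyperplane where they agree. Keep the nonempty open parts, which are found by linear programming.

A state is determined by the sum of its exponent vectors. Indeed, let $(a_G)$ and $(a'_G)$ be states with the same sum. On the cone of the first, $\langle a_G,x\rangle\le\langle a'_G,x\rangle$ for every gate $G$. The sums agree, so all these inequalities are equalities on an open set, and $a_G=a'_G$. Distinct states differ at the gate where they split. Hence there are at most $(sN+1)^k$ states at any time.

For each final state, consider the $w\in[0,1]^k$ at which the chosen monomial is weakly larger at every maximum gate. These closed sets cover the cube, because the union of the cones is dense. On each of them, $L$ is a polynomial of degree at most $2N$.

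An existential sentence in $k$ real variables, with $m$ polynomials of degree $d$ and $b$-bit coefficients, is decidable in time $(md)^{O(k)}b^{O(1)}$ [Renegar, 1992]. Apply this to $L<\theta$ and to $L\le\theta$ on each set. ∎

**Proof of Theorem 7.** We use three standard facts [Flum and Grohe, 2006; Cygan et al., 2015].

- Deciding whether a monotone circuit has a satisfying assignment with $g$ ones is W[P]-complete with parameter $g$.
- A problem decidable in polynomial time with $O(k\log N)$ nondeterministic bits is in W[P].
- Deciding whether a $Q$-vertex graph has a dominating set of size $g$ is W[2]-hard. Under ETH it has no $\phi(g)Q^{o(g)}$ algorithm.

*The gap construction.* Let $\Phi$ be a monotone circuit with inputs $e_{ij}$, for $i\in[g]$ and $j\in[Q]$, where $Q\ge2$. A *choice* $a\in[Q]^g$ makes exactly the inputs $e_{ia_i}$ true. Let $\ell$ bound the number of leaves when $\Phi$ is unfolded into a formula, and put $M=\lceil4\ell/\eta\rceil$. In $2g$ variables $X_i,Y_i$, define
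$$c_{ij}=M^jX_i+M^{Q+1-j}Y_i,\qquad Z=\min_{i,\ j<j'}(c_{ij}+c_{ij'}).$$
Let $F_q=Z$. Obtain $F_p$ from $\Phi$ by replacing $e_{ij},\wedge,\vee$ with $c_{ij},+,\min$. Either construction in Lemma 3 uses $k=2g+1$ rules.

Suppose that no choice satisfies $\Phi$. At any point, $F_p$ equals a sum of forms $c_{ij}$ whose inputs $e_{ij}$ together make $\Phi$ true. Two of these have the same $i$ and different $j$, since otherwise they would extend to a satisfying choice. Thus $F_p\ge F_q$, so $\rho\le1$ and $L^*\ge1/2$.

Suppose that $a$ satisfies $\Phi$. Set $X_i=M^{-a_i}$ and $Y_i=M^{a_i-Q-1}$, so that $c_{ij}=M^{j-a_i}+M^{a_i-j}$. Then $F_p\le2\ell$ and $F_q\ge M$. Letting $x_0\to0$ gives $\rho\ge2/\eta$, and hence $L^*\le\eta$.

(a) Here $\log M$ is linear in the size of $\Phi$. Computing the coefficients by repeated doubling, Lemma 3(a) gives an instance of polynomial size.

For W[P]-hardness, take a monotone circuit with $Q$ inputs and replace input $j$ by $\bigvee_ie_{ij}$. For the ETH bound, take a graph on $[Q]$ with closed neighbourhoods $\Gamma(u)$, and use
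$$\Phi=\bigwedge_{u\in[Q]}\ \bigvee_{i\in[g],\,j\in\Gamma(u)}e_{ij}.$$
For membership, fix $\varepsilon$ with $(1+\varepsilon)\eta<1/2$. Guess a subset or a grid vector from Theorem 6(a), using $O(k\log N)$ bits. Then evaluate its loss to a sufficiently small constant additive error.

(b) We group variables as in Lokshtanov et al. [2011]. Split the $n$ variables of a 3-CNF formula into $g=O(n/\log n)$ blocks of size $\lceil\frac12\log_2n\rceil$, padding if necessary. Each block has $Q=O(\sqrt n)$ assignments. For each clause, take the disjunction of those $e_{ij}$ for which assignment $j$ to block $i$ satisfies the clause. Let $\Phi$ be the conjunction of these disjunctions.

This formula has polynomial size, so $M=n^{O(1)}$. Expand the coefficients as repeated sums and apply Lemma 3(b). Then $N=2^{O(\sqrt n\log n)}$ and $k\log k=O(n)$. A $k^{o(k)}N^{O(1)}$ algorithm would decide satisfiability in time $2^{o(n)}$.

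(c) Use instead the forms $c_{ij}=j^2X_i+(Q+1-j)^2Y_i$, and define $Z$ from them as before. For a graph on $[Q]$, put
$$F_p=\sum_{u\in[Q]}\ \min_{i\in[g],\,j\in\Gamma(u)}c_{ij},\qquad F_q=Z+(Q-2)\min_{i,j}c_{ij}.$$
These are formulas of polynomial size, so Lemma 3(b) applies.

Suppose there is no dominating set of size at most $g$. Then two of the $Q$ forms attaining $F_p$ have the same $i$ and different $j$. Hence $F_p\ge F_q$ everywhere.

Suppose that $a_1,\dots,a_g$ dominate. At $(X_i,Y_i)=(Q+1-a_i,a_i)$ we have
$$c_{ij}=(Q+1)\bigl((j-a_i)^2+a_i(Q+1-a_i)\bigr).$$
Scale each pair so that $c_{ia_i}=1$. All other forms then exceed $1$, so $F_p=Q<F_q$. Lemma 2 completes the reduction. ∎

**Proof of Theorem 8.** For membership, introduce a real variable for each tuple in each of the $N$ rounds of evaluation. Products and maxima are expressible by quantifier-free conditions.

For hardness, we use the following $\exists\mathbb R$-complete problem [Abrahamsen et al., 2018]. Given equations of the forms $y=1$, $y+y'=y''$ and $yy'=1$, decide whether they have a solution with all variables in $[\frac12,2]$.

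Substitute $U_y=y/2$, and let all variables range over $[0,1]$. Enforce $U_y\ge1/4$ by an equation $U_yV=1/4$ with a fresh variable $V$. The equations $y=1$ and $yy'=1$ become $U_y=1/2$ and $U_yU_{y'}=1/4$. An addition becomes $U_y+U_{y'}+V=1$ and $U_{y''}+V=1$, again with $V$ fresh.

Use $R_n^{\rm lin}$, with one rule $r_i$ for each variable, and interpret that variable as $U_i=w_i^2$. A separate path in the database gives a tuple whose value is $w_0$ times any chosen monomial in the other weights.

- For an equation $\mu=1/c$, where $\mu$ is a monomial in the $U_i$, use one desirable and $c-1$ undesirable tuples of value $w_0\mu$. Their total loss is
$$1-1/c+c\,(w_0\mu-1/c)^2.$$
- For an equation $U_1+\dots+U_d=1$, use a desirable tuple of value $w_0w_i^2$ for each term. Use two undesirable tuples of value $w_0w_iw_j$ for each pair of terms. Their total loss is
$$d-1+\bigl(w_0(U_1+\dots+U_d)-1\bigr)^2.$$
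- Add one desirable tuple of value $w_0$, with loss $(1-w_0)^2$.

Let $\theta$ be the sum of the constants $1-1/c$ and $d-1$. Then $L\ge\theta$, with equality exactly when $w_0=1$ and all equations hold. Every path has at most four edges. ∎

## D Proof of Theorem 9

(a) Choose an optimal $w$ with the fewest distinct weights in $(0,1)$, and let $s$ be one of them. Move all weights equal to $s$ together, between the neighbouring values among $0$, $1$ and the other weights. The loss varies as $\alpha(1-s)^2+\beta s^2$ plus a constant, where $\alpha$ and $\beta$ count the desirable and undesirable tuples of value $s$.

If $\alpha+\beta=0$, we could remove a distinct weight. So optimality gives $s=\alpha/(\alpha+\beta)$. Thus all weights belong to the list $0=s_0<\dots<s_m=1$ of fractions with denominator at most $N$.

Put $S_s=\{r:w_r>s\}$. For $s<1$, we have $v_t>s$ exactly when $S_s$ derives $t$. Let $\mathrm{FN}$ and $\mathrm{FP}$ count the false negatives and false positives of a subset. Then
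$$L(w)=\int_0^1\bigl(2(1-s)\,\mathrm{FN}(S_s)+2s\,\mathrm{FP}(S_s)\bigr)\,ds.$$
Weight vectors with entries in the list correspond to decreasing chains of subsets, one subset for each interval $(s_{j-1},s_j)$.

Let $\kappa_j(S)$ be the integral over the $j$th interval when its subset is $S$. Starting from $A_0=0$, compute
$$A_j(S)=\kappa_j(S)+\min_{S'\supseteq S}A_{j-1}(S').$$
The minima over supersets take $k2^k$ comparisons for each $j$, by treating one rule at a time. Then $L^*=\min_SA_m(S)$, and tracing back gives optimal weights.

(b) We use the structure theorem for continuous t-norms [Klement et al., 2000, Chapter 5]. The non-idempotent elements form a disjoint union of open intervals, which is empty only for $\min$. Each such interval $(a,b)$ has a continuous, strictly decreasing map $\gamma:[a,b]\to[0,\infty]$ with $\gamma(b)=0$, such that
$$u\otimes v=\psi(\gamma(u)+\gamma(v))\quad\text{on }[a,b],\qquad\text{where }\psi(y)=\gamma^{-1}(\min(y,\gamma(a))).$$
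Also, $u\otimes v=u$ whenever $u\le e\le v$ for an idempotent $e$.

Take an instance from Theorem 4(a) or 7(a), and let $f_p,f_q,\rho$ keep their Viterbi meanings. We first show that $\rho\le1$ implies $v_q(w)\ge v_p(w)$ under $\otimes$, for every $w$. By continuity, $f_q\le f_p$ for all $x\ge0$. Put $s=v_p(w)$. All weights in a best tree for $p$ are at least $s$.

Suppose that $s$ is idempotent. Set $x_r=0$ if $w_r\ge s$, and $x_r=1$ otherwise. Then $f_q(x)\le f_p(x)=0$. So $q$ has a tree with all weights at least $s$, and its value is at least $s$.

Suppose instead that $s$ lies in one of the intervals $(a,b)$. Set $x_r=\gamma(\min(w_r,b))$ if $w_r>a$, and $x_r=\gamma(s)+1$ otherwise. The best tree for $p$ contains a weight below $b$, so lowering its larger weights to $b$ does not change its value. Its cost is therefore $\gamma(s)$, and $f_q(x)\le\gamma(s)$. A cheapest tree for $q$ then avoids weights at most $a$, and has value at least $\psi(\gamma(s))=s$.

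Now fix one interval $(a,b)$ and positive integers $\alpha,\beta$ with $s_*=\alpha/(\alpha+\beta)\in(a,b)$. Label $\alpha$ copies of $p$ and $\beta$ copies of $q$, creating copies with gates $\min(G,G)$. Put
$$\theta=\frac{\alpha\beta}{\alpha+\beta}=\min_s\bigl(\alpha(1-s)^2+\beta s^2\bigr),$$
where the minimum is attained at $s_*$. If $\rho\le1$, the previous paragraphs give $L^*\ge\theta$.

If $K=f_q(x)/f_p(x)>1$ for some $x>0$, scale $x$ so that $f_p(x)=\gamma(s_*)/\sqrt K$, and set $w_r=\psi(x_r)$. Then
$$v_p=\psi\bigl(\gamma(s_*)/\sqrt K\bigr)>s_*>\psi\bigl(\gamma(s_*)\sqrt K\bigr)=v_q,$$
so $L^*<\theta$. This transfers the hardness in Theorem 4(a).

The positive instances of Theorem 7(a) have $\rho>4$. Their minimum loss is therefore at most the value obtained above for $K=4$, which is a constant below $\theta$. Any rational $\theta'$ strictly between that constant and $\theta$ gives the remaining claims. ∎
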